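\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{mathtools,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\SW}{\mathrm{SW}}
\newcommand{\MIN}{\mathrm{MIN}}
\newcommand{\LOC}{\mathrm{LOC}}
\newcommand{\MON}{\mathrm{MON}}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\cone}{cone}

\title{Tests for intersections of one-sided null hypotheses\\ with optimal Bahadur deficiency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Pipper, Nordland and Holst showed that, for the intersection of two one-sided hypotheses, the signed Wald test is at least as Bahadur efficient as the minimum p-value test. We consider any number $J$ of hypotheses and any nonsingular correlation matrix. In the limiting Gaussian experiment we determine required sample sizes up to an additive $o(1)$ as the level $\alpha$ tends to zero. Whenever the two Bahadur slopes agree, the signed Wald test needs unboundedly more observations than the minimum p-value test. We construct a level $\alpha$ test that is asymptotically at least as good as the signed Wald test at every alternative, and strictly better than the minimum p-value test outside $J$ half-lines. A sharp lower bound for all tests identifies the optimal $\log\log(1/\alpha)$ term and the optimal constant, and shows that the exception is unavoidable. For closed testing we obtain a procedure that is asymptotically at least as good as the closures of both tests, for every false hypothesis and at every alternative. Its limiting deficiency cannot be lowered anywhere without being raised elsewhere. At almost every alternative it needs only $o(1)$ more observations than the unadjusted marginal test.
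\end{abstract}

\section{Introduction}\label{sec:intro}

A confirmatory trial typically makes several one-sided efficacy claims, with the family-wise error rate (FWER) controlled by closed testing \citep{marcus1976}. The number of patients needed then depends on the tests chosen for the intersection hypotheses.

\citet{pipper2025} propose the signed Wald test for this purpose, with the joint law of the estimators obtained from their influence functions. Their main theoretical result concerns two hypotheses with correlation $\rho$. It states that the Bahadur efficiency of the signed Wald test relative to the minimum p-value test ranges from $1$ to $2/(1+\rho)$.

A comparison of slopes leaves three questions open, already for two hypotheses. First, the slopes agree on an open set of alternatives, and there they do not say which test is better. Second, the signed Wald test is the likelihood ratio test of the limiting experiment and so has the largest possible slope \citep{bahadur1967}. Slopes therefore cannot show whether it can be improved. Third, the two closed procedures have the same slope for each individual hypothesis, although these hypotheses are the object of the trial.

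In this paper we answer the three questions for any number $J$ of hypotheses. We study the deficiency, that is, the standardized number of observations needed beyond those of the most powerful test against the true alternative. Let $k$ be the number of constraints that carry a positive multiplier when the alternative is projected on the null hypothesis. The signed Wald test has deficiency $(J-1)\log\log(1/\alpha)$ plus an explicit constant, whatever the value of $k$. The slopes agree exactly when $k=1$, and then the minimum p-value test has deficiency only $2\log J$ (Theorem~\ref{thm:compare}).

We then construct a localized signed Wald test, which replaces $J-1$ by $k-1$ (Theorem~\ref{thm:loc}). An inequality valid for all tests shows that both this coefficient and the accompanying constant are optimal (Theorem~\ref{thm:kraft}). It also determines exactly how far one test can match the two classical tests simultaneously (Corollary~\ref{cor:main}). Finally, we find the limiting cost of FWER control for an individual hypothesis, among all procedures and among monotone ones (Theorem~\ref{thm:closed}).

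Deficiency is due to \citet{hodges1970}. \citet{chandra1978} studied the comparison of tests with equal slopes. The closest efficiency results are those of \citet{kallenberg1978,kallenberg1981}, who obtained Bahadur deficiencies of order $\log\log(1/\alpha)$ for likelihood ratio tests in exponential families. It is also known that slack constraints cost the likelihood ratio test power. Remedies include conditional chi-square tests \citep{wollan1986,almohamad2020,cox2023} and moment selection \citep{andrews2010}. We show that the conditional tests have the optimal coefficient at almost every alternative, but not the optimal constant when $k\geq2$. Our construction borrows the preliminary confidence set of \citet{berger1994} and \citet{romano2014}. Our lower bound is modelled on the Kraft inequality and on the redundancy bounds of \citet{rissanen1984} and \citet{clarke1990}. Its proof localizes the average power property of chi-square tests \citep{wald1943}.

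Section~\ref{sec:setup} fixes notation, and Section~\ref{sec:classical} treats the two classical tests. Section~\ref{sec:loc} contains the new test and the lower bound. Section~\ref{sec:closed} applies them to closed testing. The sample size results of these sections concern the limiting Gaussian experiment, and Section~\ref{sec:if} gives their counterparts for general asymptotically linear estimators. Section~\ref{sec:disc} discusses limitations.

\section{Setup and notation}\label{sec:setup}

Let $J\geq2$ and $[J]=\{1,\ldots,J\}$. We test $H_j:\theta_j\leq\delta_j$ and the intersections $H_I=\cap_{j\in I}H_j$. As in \citet{pipper2025}, stacking the influence functions of asymptotically linear estimators gives
\begin{equation}\label{eq:clt}
\sqrt n(\hat\theta-\theta)\rightsquigarrow\mathcal N(0,\Sigma),\qquad \hat\Sigma\overset{P}{\to}\Sigma,
\end{equation}
and we assume that $\Sigma$ is positive definite. Let $R$ and $\hat R$ be the corresponding correlation matrices, and put
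\[
X_{n,j}=\sqrt n(\hat\theta_j-\delta_j)/\hat\Sigma_{jj}^{1/2},\qquad z_j=(\theta_j-\delta_j)/\Sigma_{jj}^{1/2},\qquad z_{\max}=\max_j z_j .
\]
Until Section~\ref{sec:if} we work in the Gaussian experiment
\[
X=\sqrt n\,z+\xi,\qquad \xi\sim\mathcal N(0,R),
\]
with $R$ known and $n\geq0$ real. A test is a Borel function $\psi_\alpha(X)\in[0,1]$. It may depend on $R$ and on $\alpha\in(0,1/2)$, and it depends on $n$ only through $X$. It has level $\alpha$ for $H_{[J]}$ if its rejection probability is at most $\alpha$ at every mean in $C=\{\mu:\mu\leq0\}$.

We equip $\R^J$ with the inner product $\ip xy=x^\top R^{-1}y$, for which $\xi$ is standard Gaussian. The columns $a_j$ of $R$ are linearly independent unit vectors, and $\ip{a_j}{x}=x_j$. In particular $|x_j|\leq\|x\|$. Let $K_I=\cone\{a_i:i\in I\}$, so that $C$ is the polar cone of $K_{[J]}$. With $\Pi$ denoting projection, the signed Wald statistic for $H_I$ is
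\[
\SW_I(X)=\min_{\mu:\,\mu_I\leq0}\|X-\mu\|^2=\|\Pi_{K_I}X\|^2,\qquad \SW=\SW_{[J]} .
\]
It depends only on $X_I$, and it is nondecreasing in $I$ and in each coordinate of $X$. Its square root is the positive part of the maximum of $\ip eX$ over unit vectors $e\in K_I$. Its p-value $p_I$ is $P\{\SW_I(\xi)\geq s\}$ evaluated at $s=\SW_I(X)$, which is valid for $H_I$ by monotonicity. When $X_j>0$, $p_{\{j\}}$ is the marginal p-value $\bar\Phi(X_j)=1-\Phi(X_j)$. The minimum p-value test rejects $H_I$ when $\max_{i\in I}X_i$ exceeds the upper $\alpha$ quantile of $\max_{i\in I}\xi_i$.

Let $F_I$ be the set of unit vectors $\sum_{i\in I}\lambda_ia_i$ with all $\lambda_i>0$. Write $\sigma$ for surface measure on the unit sphere of $\spn\{a_i:i\in I\}$, which is counting measure if $|I|=1$. Put $\sigma_I=\sigma(F_I)$, and let $s_m=2\pi^{m/2}/\Gamma(m/2)$ be the measure of the whole unit sphere of $\R^m$. Thus $\sigma_{\{j\}}=1$ and $\sigma_{\{i,j\}}=\arccos R_{ij}$. The law of $\SW_I(\xi)$ is a mixture of $\chi^2_0,\ldots,\chi^2_{|I|}$, in which $\chi^2_{|I|}$ has weight $\sigma_I/s_{|I|}$ \citep{kudo1963,silvapulle2005}.

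By Moreau's decomposition, every alternative $z\notin C$ can be written uniquely as
\begin{equation}\label{eq:moreau}
z=d\,u+v,\qquad d>0,\quad u\in F_A,\quad v\in C,\quad A\subseteq B:=\{i:v_i=0\}.
\end{equation}
Here $d$ is the distance from $z$ to $C$. We put $k=|A|$. We have $k=1$ exactly when there is a $j$ with $z_j>0$ and $z_i\leq R_{ij}z_j$ for all $i$, and then $u=a_j$ and $d=z_{\max}$. If $k\geq2$, then $z_j\leq d\ip{a_j}{u}<d$ for all $j$. We call $z$ \emph{generic} if $A=B$. The other alternatives lie in finitely many hyperplanes.

Fix a power $\beta\in(0,1)$ and put
\[
c=\bar\Phi^{-1}(\alpha),\qquad b=\Phi^{-1}(\beta),\qquad \Lambda=\log\frac{c^2}{2\pi}=\log\log\frac1\alpha-\log\pi+o(1).
\]
Unless stated otherwise, limits are taken as $\alpha\to0$ with $z$, $R$ and $\beta$ fixed. The required sample size of a test is
\[
N_\alpha(z)=\sup\{n:\text{the power at mean $\sqrt n\,z$ is less than }\beta\}.
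\]
The Neyman--Pearson lemma, applied to the null mean $\sqrt n\,v$, bounds the power of any level $\alpha$ test by $\Phi(\sqrt n\,d-c)$. The level $\alpha$ test $\ip uX>c$, which uses knowledge of $z$, attains the bound. We therefore define the \emph{deficiency} as
\[
D_\alpha(z)=d^2N_\alpha(z)-(c+b)^2 .
\]
A test thus needs $D_\alpha/d^2$ more observations than the most powerful one, and it is Bahadur efficient if $D_\alpha=o(c^2)$. Since $D_\alpha$ does not change when $z$ is rescaled, we take $d=1$ in the proofs and write $t=\sqrt n$.

\section{Large sample properties of the two classical tests}\label{sec:classical}

We first reduce the calculation of a deficiency to that of a single expectation, and then compare the two tests.

\subsection{Asymptotic properties}

Let $G_m(x)=P(\chi^2_m>x)$. As $r\to\infty$,
\begin{equation}\label{eq:tails}
\frac{G_m(r^2)}{\bar\Phi(r)}\sim s_m\Big(\frac{r^2}{2\pi}\Big)^{\frac{m-1}2},\quad
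\frac{P\{\SW_I(\xi)>r^2\}}{\bar\Phi(r)}\sim\sigma_I\Big(\frac{r^2}{2\pi}\Big)^{\frac{|I|-1}2},\quad
\frac{P(\max_{i\in I}\xi_i>r)}{\bar\Phi(r)}\to|I| .
\end{equation}
The first relation is the usual chi-square tail, and the second follows from it and the mixture representation. The third follows from the Bonferroni inequalities, since $P(\xi_i+\xi_l>2r)=o\{\bar\Phi(r)\}$ for $i\neq l$.

Suppose that $\eta=\eta_\alpha\in(0,1]$ satisfies $\log(1/\eta)=o(\log c)$. Since $\bar\Phi(r)\sim\alpha e^{-(r^2-c^2)/2}$ whenever $r\sim c$, the three tail probabilities in \eqref{eq:tails} equal $\eta\alpha$ when $r^2-c^2$ is, up to $o(1)$,
\begin{equation}\label{eq:crit}
(m-1)\Lambda+2\log\frac{s_m}{\eta},\qquad (|I|-1)\Lambda+2\log\frac{\sigma_I}{\eta},\qquad 2\log\frac{|I|}{\eta},
\end{equation}
respectively.

Define $\varepsilon$, $q$ and $\kappa$ by
\[
\varepsilon=\frac1{10+\log\log(1/\alpha)},\qquad G_J(q)=\varepsilon^2\alpha,\qquad \kappa=\sqrt{q-c^2}.
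\]
Then $0<\varepsilon<1/9$, $\varepsilon\to0$ and $\log(1/\varepsilon)=o(\log c)$. Also $q>c^2$, because $G_J(c^2)\geq2\alpha$. By \eqref{eq:crit} and \eqref{eq:tails},
\begin{equation}\label{eq:kappa}
\kappa^2=(J-1)\Lambda+2\log(s_J/\varepsilon^2)+o(1),\qquad
P(\|\xi\|>\kappa)=O(\kappa^{J-2}\varepsilon^2c^{1-J})=o(1/c).
\end{equation}
We say that a statement holds \emph{locally} if, for every fixed $M$ and all sufficiently small $\alpha$, it holds uniformly over $|t-c|\leq M$ and $\|\xi\|\leq\kappa$.

Put $W=\ip u\xi$ and $\xi^\perp=\xi-Wu$. These are independent, and $\ip uX=t+W$. For $I\supseteq A$ define
\[
V_I=\spn\{a_i:i\in A\}+\cone\{a_i:i\in I\setminus A\},\qquad Q_I=\|\Pi_{V_I}\xi^\perp\|^2 .
\]
Then $0\leq Q_I\leq\|\xi^\perp\|^2$, $Q_A\sim\chi^2_{k-1}$, and $k-1\leq\E Q_I\leq|I|-1$.

\begin{lemma}\label{lem:proj}
Let $z=u+v$ be as in \eqref{eq:moreau}. Locally, $\SW_I<c^2$ if $A\not\subseteq I$, and
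\[
\SW_I=(t+W)^2+Q_{I\cap B}\qquad\text{if }A\subseteq I .
\]
\end{lemma}

\begin{proof}
If $A\not\subseteq I$, then $u\notin K_I$, so $\ip ez\leq\ip eu<1$ for every unit vector $e\in K_I$. By compactness $\|\Pi_{K_I}z\|<1$, and locally $\SW_I^{1/2}\leq t\|\Pi_{K_I}z\|+\kappa<c$.

If $A\subseteq I$, put $V=V_{I\cap B}$ and $y=tu+\Pi_V\xi$. In the basis $(a_i)$, the coefficients of $\Pi_V\xi$ are $O(\kappa)$, nonnegative outside $A$, and zero outside $I\cap B$. Hence $y\in K_I$ locally. The residual is $X-y=tv+(\xi-\Pi_V\xi)$. Its $i$th coordinate is nonpositive for $i\in I\cap B$, because $v_i=0$ and $\xi-\Pi_V\xi$ is polar to $V$. For $i\notin B$ it equals $tv_i+O(\kappa)<0$. The residual is orthogonal to $y$, because $v\perp V$ and $\pm u\in V$. Thus $y=\Pi_{K_I}X$. Finally, $V$ contains the line through $u$, so $\Pi_V\xi=Wu+\Pi_V\xi^\perp$ with orthogonal summands.
\end{proof}

Let $g=g_\alpha(\xi^\perp)$ be bounded in absolute value by a constant multiple of $\log c+\|\xi^\perp\|^2$. We say that a family of tests has \emph{threshold} $g$ at $z$ if, locally, it
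\begin{equation}\label{eq:threshold}
\text{rejects when }(t+W)^2>c^2+g+o(1),\qquad\text{accepts when }(t+W)^2<c^2+g-o(1).
\end{equation}

\begin{lemma}\label{lem:power}
A family with threshold $g$ has power
\begin{equation}\label{eq:power}
\Phi\Big(t-c-\frac{\E g}{2c}\Big)+o(1/c),
\end{equation}
uniformly over $|t-c|\leq M$. If it also rejects whenever $\ip uX>\sqrt q$, then $N_\alpha(z)=(c+b)^2+\E g+o(1)$. If only the first (second) half of \eqref{eq:threshold} is assumed, the last relation holds with $\leq$ (respectively $\geq$). All of this holds for any unit vector $u$ and any $z$ with $\ip uz=1$.
\end{lemma}

\begin{proof}
Locally $t+W>0$ and $g=O(\log c)$, so $\{c^2+g+o(1)\}^{1/2}=c+g/(2c)+o(1/c)$. The variable $W$ is standard normal and independent of $g$. By \eqref{eq:kappa} the power is therefore $\E\,\Phi\{t-c-g/(2c)\}+o(1/c)$. A Taylor expansion in $g$ around $\E g$ has expected remainder $O(\E g^2/c^2)=o(1/c)$, which gives \eqref{eq:power}.

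Take $M=|b|+1$. For $t\geq c+M$ the power is at least $\Phi(t-\sqrt q)>\beta$, since $\sqrt q-c\to0$. Hence \eqref{eq:power} gives $N_\alpha^{1/2}=c+b+\E g/(2c)+o(1/c)$. We square this and use $\E g=O(\log c)$. The one-sided statements follow in the same way.
\end{proof}

\subsection{Bahadur efficiency and deficiency}

\begin{theorem}\label{thm:compare}
For every $J\geq2$, every $R$ and every alternative $z$, the deficiencies of the signed Wald test and the minimum p-value test are
\begin{align*}
D^{\SW}_\alpha(z)&=(J-1)\Lambda+2\log\sigma_{[J]}-\E Q_B+o(1),\\
D^{\MIN}_\alpha(z)&=\begin{cases}2\log J+o(1),&k=1,\\ \{d^2/z_{\max}^2-1+o(1)\}\,c^2,&k\geq2.\end{cases}
\end{align*}
Consequently $N_\alpha^{\MIN}/N_\alpha^{\SW}\to d^2/z_{\max}^2\geq1$, with equality exactly when $k=1$. In that case $N_\alpha^{\SW}-N_\alpha^{\MIN}\to\infty$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:proj} and \eqref{eq:crit}, the signed Wald test has threshold $(J-1)\Lambda+2\log\sigma_{[J]}-Q_B$. Its critical value is at most $q$, so it rejects when $\ip uX>\sqrt q$, and Lemma~\ref{lem:power} applies.

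Let $r\leq\sqrt q$ be the critical value of $\max_iX_i$. If $k=1$ and $u=a_j$, then $X_j=t+W$ and $z_i\leq R_{ij}<1$ for $i\neq j$. Locally only $X_j$ can exceed $r$, so the threshold is $2\log J$ and Lemma~\ref{lem:power} applies again. For any $k$, the power lies between $\Phi(tz_{\max}-r)$ and $J\Phi(tz_{\max}-r)$. Hence $z_{\max}(N_\alpha^{\MIN})^{1/2}=c+O(1)$, which settles the case $k\geq2$.
\end{proof}

For $J=2$ the limit $d^2/z_{\max}^2$ is the efficiency found by \citet{pipper2025}. It equals one on the open set $\min(z_1,z_2)<\rho z_{\max}$, $z_{\max}>0$. On this set Theorem~\ref{thm:compare} gives
\[
z_{\max}^2\,(N^{\SW}_\alpha-N^{\MIN}_\alpha)=\Lambda+2\log\frac{\arccos\rho}{2}+o(1)\to\infty .
\]
Thus neither classical test dominates the other in sample size.

\section{Large sample properties of a localized signed Wald test}\label{sec:loc}

The signed Wald test pays for $J-1$ unknown directions even when only $k-1$ of them are relevant. We remove this cost by first determining which constraints can be close to binding.

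\subsection{Construction and deficiency}

For each nonempty $S\subseteq[J]$ choose weights $w_{I,S}\geq0$, indexed by the nonempty sets $I\subseteq S$, with $\sum_Iw_{I,S}\leq1$. Weights that we do not specify are zero. Put
\[
w^\alpha_{I,S}=(1-2\varepsilon)w_{I,S}+2^{-J}\varepsilon,\qquad\text{so that}\qquad \sum_Iw^\alpha_{I,S}\leq1-\varepsilon .
\]
Let $\hat\mu=\Pi_CX$. We call $S$ a \emph{candidate} if
\[
\{i:\hat\mu_i\geq-\kappa\}\subseteq S\subseteq\{i:\hat\mu_i\geq-3\kappa\}.
\]
The \emph{localized signed Wald test} rejects $H_{[J]}$ if $\SW>q$, or if every candidate $S$ has a nonempty subset $I$ with $p_I\leq\alpha w^\alpha_{I,S}$.

\begin{theorem}\label{thm:loc}
The localized signed Wald test has level $\alpha$ for every $\alpha\in(0,1/2)$. At every alternative $z$ its deficiency is
\begin{equation}\label{eq:loc}
D^{\LOC}_\alpha(z)=(k-1)(\Lambda-1)+2\log\frac{\sigma_A}{w^\alpha_{A,B}}+o(1).
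\end{equation}
\end{theorem}

\begin{proof}
Since $\SW_I(\xi)^{1/2}\geq\xi_i$ for $i\in I$, we have $p_I\geq\bar\Phi(\SW_I^{1/2})$. So $p_I\leq\alpha$ implies $\SW_I\geq c^2$, and any rejection implies $\SW\geq c^2$.

Let $X=\mu+\xi$ with $\mu\in C$, and put $S=\{i:\mu_i\geq-2\kappa\}$. Suppose that the test rejects and that $\|\xi\|^2\leq q$. The projection inequality
\[
\|X-\mu\|^2\geq\SW+\|\hat\mu-\mu\|^2
\]
gives $\SW\leq q$ and $\max_i|\hat\mu_i-\mu_i|\leq(q-c^2)^{1/2}=\kappa$. Hence the nonrandom set $S$ is a candidate, and $p_I\leq\alpha w^\alpha_{I,S}$ for some $I\subseteq S$. The rejection probability is thus at most $\varepsilon^2\alpha+(1-\varepsilon)\alpha\leq\alpha$.

Now let $X=t(u+v)+\xi$. Projection is a contraction, so locally $\|\hat\mu-tv\|\leq\kappa$. Then $\hat\mu_i\geq-\kappa$ for $i\in B$ and $\hat\mu_i<-3\kappa$ for $i\notin B$, so that $B$ is the only candidate. Put
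\[
\ell_I=(|I|-1)\Lambda+2\log(\sigma_I/w^\alpha_{I,B}).
\]
By Lemma~\ref{lem:proj} and \eqref{eq:crit}, the test has threshold
\[
g=\min\Big\{\kappa^2-Q_B,\ \min_{A\subseteq I\subseteq B}(\ell_I-Q_I)\Big\}.
\]
For $I\supsetneq A$ we have $\ell_I-\ell_A\geq\Lambda-o(\Lambda)$. By \eqref{eq:kappa} and $w^\alpha_{A,B}\geq2^{-J}\varepsilon$, we also have $\kappa^2-\ell_A\geq2\log(1/\varepsilon)-O(1)$. Hence there are constants $m_\alpha\to\infty$ with
\begin{equation}\label{eq:L1}
0\leq(\ell_A-Q_A)-g\leq(\|\xi^\perp\|^2-m_\alpha)_+ .
\end{equation}
It follows that $\E g=\ell_A-(k-1)+o(1)$. The test rejects when $\ip uX>\sqrt q$, so Lemma~\ref{lem:power} gives \eqref{eq:loc}.
\end{proof}

\subsection{A lower bound for all tests}

To assess \eqref{eq:loc} we need to know how much of the level must be spent to obtain power $\beta$ in a given set of directions. The first step is an exact inequality.

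\begin{lemma}\label{lem:sphere}
Let $Y\sim\mathcal N(\mu,I_m)$, let $t,r>0$, and let $E$ be a Borel subset of the unit sphere of $\R^m$. Let $\beta'$ be the power of the test $\|Y\|>r$ when $\|\mu\|=t$. If a test $\psi$ has power at least $\beta'$ at $\mu=tu$ for all $u\in E$, then
\[
\E_0\psi\geq\frac{\sigma(E)}{s_m}\,G_m(r^2).
\]
\end{lemma}

\begin{proof}
Put $\omega=\sigma(E)/s_m$ and $L_E(y)=s_m^{-1}\int_E\exp(t\,u^\top y-t^2/2)\,\sigma(du)$. Let $L\geq L_E$ be the same integral over the whole sphere. It is a strictly increasing function of $\|y\|$. Let $\lambda$ be its value at $\|y\|=r$, and put $f=(1-\lambda/L)_+$. Pointwise,
\[
\psi\,(L_E-\lambda)\leq(L_E-\lambda)_+\leq L_Ef .
\]
Since $f$ is radial, $\E_{tu}f$ does not depend on $u$. Therefore
\[
\E_0(L_Ef)=\omega\,\E_0(Lf)=\omega\,\E_0(L-\lambda)_+=\omega\{\beta'-\lambda G_m(r^2)\}.
\]
On the other hand, $\E_0\{\psi(L_E-\lambda)\}\geq\omega\beta'-\lambda\E_0\psi$. Comparing the two proves the claim.
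\end{proof}

The second step shows that the costs of different sets of directions add up at a common null mean.

\begin{lemma}\label{lem:add}
Let $v\in\R^J$ be arbitrary and $B=\{i:v_i=0\}$. Let $E_l\subseteq F_{A_l}$, with $\emptyset\neq A_l\subseteq B$, be finitely many disjoint compact sets ($l\geq1$), and let $h_l\in\R$. Put
\[
t_0=c+b,\qquad t_l=\{t_0^2+(|A_l|-1)(\Lambda-1)+h_l\}^{1/2}.
\]
Suppose that, for all small $\alpha$, the rejection probability of $\psi_\alpha$ is at most $\alpha$ at mean $t_0v$ and at least $\beta$ at all means $t_l(u+v)$ with $u\in E_l$. Then $\sum_l\sigma(E_l)e^{-h_l/2}\leq1$.
\end{lemma}

\begin{proof}
Let $\Gamma_l$ be the set of points within distance $\sqrt c$ of $t_l(E_l+v)$. The sets $E_l$ have positive mutual distances and $t_l-t_0=O(c^{-1}\log c)$, so the sets $\Gamma_l$ are disjoint for small $\alpha$. The test $\psi_l=\psi_\alpha1_{\Gamma_l}$ has power at least $\beta-G_J(c)=\beta-o(1/c)$ at $t_l(u+v)$ for all $u\in E_l$.

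Fix $\eta>0$, and put $m=|A_l|$ and $r^2=c^2+(m-1)\Lambda+h_l+\eta$. The $m$-dimensional test $\|Y\|>r$ has threshold $r^2-c^2-Q$ with $Q\sim\chi^2_{m-1}$. By \eqref{eq:power}, its power at a mean of length $t_l$ is $\Phi\{b-\eta/(2c)\}+o(1/c)$. For small $\alpha$ this is less than $\beta-G_J(c)$.

We apply Lemma~\ref{lem:sphere} to the projection of $X-t_lv$ on $\spn\{a_i:i\in A_l\}$. The orthogonal component is independent of it and has the same law under all the means involved, so it can be integrated out. With \eqref{eq:tails} we obtain
\[
\E_{t_lv}\psi_l\geq\sigma(E_l)G_m(r^2)/s_m=\alpha\,\sigma(E_l)e^{-(h_l+\eta)/2}\{1+o(1)\}.
\]

The log likelihood ratio of the mean $t_0v$ against the mean $t_lv$ is
\[
(t_0-t_l)\ip{v}{x-t_lv}-(t_0-t_l)^2\|v\|^2/2 .
\]
Because $v\perp E_l$, this is $O(c^{-1/2}\log c)$ uniformly over $x\in\Gamma_l$. Hence
\[
\alpha\geq\sum_l\E_{t_0v}\psi_l\geq\alpha\{1+o(1)\}\sum_l\sigma(E_l)e^{-(h_l+\eta)/2}.
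\]
Let $\alpha\to0$ and then $\eta\to0$.
\end{proof}

For any family of tests define the reduced deficiency by
\[
\Delta_\alpha(z)=D_\alpha(z)-(k-1)(\Lambda-1),\qquad \Delta(z)=\limsup_{\alpha\to0}\Delta_\alpha(z)\in[-\infty,\infty].
\]
Power is continuous in the mean, so $N_\alpha$ is lower semicontinuous in $z$. It follows that $\sup_{\alpha<\alpha_0}\Delta_\alpha$ and $\Delta$ are Borel functions.

\begin{theorem}\label{thm:kraft}
For every family of level $\alpha$ tests of $H_{[J]}$, and every $v\in C$ with $B=\{i:v_i=0\}\neq\emptyset$,
\begin{equation}\label{eq:kraft}
\sum_{\emptyset\neq A\subseteq B}\ \int_{F_A}e^{-\Delta(u+v)/2}\,\sigma(du)\leq1 .
\end{equation}
If $\sum_Iw_{I,S}=1$ for all $S$, the localized signed Wald test attains equality for all such $v$ simultaneously.
\end{theorem}

\begin{proof}
Suppose that the sum exceeds one. Approximation from below by simple functions gives finitely many disjoint Borel sets $E_l\subseteq F_{A_l}$ and real numbers $h_l$ such that $\Delta(u+v)<h_l$ on $E_l$ and $\sum_l\sigma(E_l)e^{-h_l/2}>1$. By continuity and inner regularity of $\sigma$, we can shrink the sets, keeping the last inequality, so that they are compact and $\Delta_\alpha(u+v)<h_l$ on $E_l$ for all $\alpha$ below some $\alpha_0$. Then $N_\alpha(u+v)<t_l^2$, so the power at $t_l(u+v)$ is at least $\beta$. Since $t_0v\in C$, this contradicts Lemma~\ref{lem:add}.

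For the localized test, \eqref{eq:loc} shows that the integral over $F_A$ equals $w_{A,B}$.
\end{proof}

\subsection{Comparison of the tests}

The weights $w_{A,B}$ can thus be read as the shares of the level spent on the different types of alternatives. Three choices are of particular interest.

\begin{corollary}\label{cor:main}
Let $J\geq2$, $R$ and $\beta$ be arbitrary.
\begin{enumerate}
\item[(i)] Take $w_{[J],[J]}=1$, and $w_{\{i\},S}=1/|S|$ for $i\in S\neq[J]$. At every alternative,
\[
D^{\LOC}_\alpha\leq D^{\SW}_\alpha+o(1)\qquad\text{and}\qquad D^{\SW}_\alpha-D^{\LOC}_\alpha=\{J-k+o(1)\}\Lambda .
\]
Unless $z$ is a positive multiple of one of $a_1,\ldots,a_J$, we also have
\[
\liminf_{\alpha\to0}\,(D^{\MIN}_\alpha-D^{\LOC}_\alpha)\geq2\log\frac J{J-1}>0 .
\]
\item[(ii)] Let $x,y\in\R$. There is a family of level $\alpha$ tests with $\limsup(D_\alpha-D^{\SW}_\alpha)\leq x$ on $F_{[J]}$ and $\limsup(D_\alpha-D^{\MIN}_\alpha)\leq y$ at $a_1,\ldots,a_J$ if and only if
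\[
e^{-x/2}+e^{-y/2}\leq1 .
\]
A family that matches the signed Wald test on $F_{[J]}$ up to $o(1)$ has unbounded deficiency at each $a_j$. The exception in (i) is therefore unavoidable.
\item[(iii)] Take $w_{S,S}=1$ for all $S$. The comparison with the signed Wald test in (i) still holds, and at every generic alternative
\[
D^{\LOC}_\alpha=(k-1)(\Lambda-1)+2\log\sigma_A+o(1).
\]
This is optimal in the following sense. Let $v\in C$ have zero set $A\neq\emptyset$. Any family of level $\alpha$ tests has $\Delta(u+v)>-\infty$ for $\sigma$-almost all $u\in F_A$. If it has $\Delta(u+v)\leq2\log\sigma_A$ for almost all $u\in F_A$, then equality holds for almost all $u\in F_A$.
\end{enumerate}
\end{corollary}

\begin{proof}
We use Theorems~\ref{thm:compare} and~\ref{thm:loc}. If $k=J$, then $\E Q_B=J-1$, and $D^{\LOC}_\alpha=D^{\SW}_\alpha+o(1)$ whenever $w_{[J],[J]}=1$. If $k<J$, then $D^{\LOC}_\alpha=(k-1)\Lambda+o(\Lambda)$ for any weights. This proves the comparisons with the signed Wald test. If $k\geq2$, then $D^{\MIN}_\alpha$ has order $c^2$, while $D^{\LOC}_\alpha=O(\Lambda)$. If $k=1$ and $z$ is not a multiple of some $a_j$, then $B\neq[J]$, and the weights in (i) give $D^{\LOC}_\alpha\to2\log|B|\leq2\log(J-1)$.

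For (ii), apply \eqref{eq:kraft} with $v=0$. The term $A=[J]$ is at least $e^{-x/2}$, and each singleton contributes at least $e^{-y/2}/J$. If $x=0$, the singleton terms must vanish. Conversely, the weights $w_{[J],[J]}=e^{-x/2}$ and $w_{\{i\},[J]}=e^{-y/2}/J$ attain $(x,y)$.

The optimality in (iii) follows by keeping only the term $A=B$ in \eqref{eq:kraft}.
\end{proof}

The conditional chi-square test \citep{almohamad2020,cox2023} compares $\SW$ with the upper $\alpha$ quantile of $\chi^2_{\hat k}$, where $\hat k=\#\{i:\hat\mu_i=0\}$. At a generic alternative, the proof of Lemma~\ref{lem:proj} shows that $\hat k=k$ locally. By \eqref{eq:crit} and Lemma~\ref{lem:power}, the deficiency of this test is $(k-1)(\Lambda-1)+2\log s_k+o(1)$. The refinement of \citet{cox2023} changes the test only when $\hat k=1$. For $k\geq2$, the test in (iii) therefore improves on both versions by $2\log(s_k/\sigma_A)>2\log2$. The gain is $2k\log2$ when the estimators are independent.

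\section{Application to closed testing}\label{sec:closed}

We now turn to the rejection of an individual hypothesis $H_j$ with $z_j>0$. For a multiple testing procedure, let $N_{j,\alpha}(z)$ be the required sample size for rejecting $H_j$ with probability $\beta$, and put
\[
D_{j,\alpha}(z)=z_j^2N_{j,\alpha}(z)-(c+b)^2,\qquad \bar D_j(z)=\limsup_{\alpha\to0}D_{j,\alpha}(z).
\]
The unadjusted test $X_j>c$ has $D_{j,\alpha}=0$, so $D_{j,\alpha}/z_j^2$ is the number of observations paid for multiplicity. Define
\[
T_j=\{i:z_i=R_{ij}z_j\},\qquad L_j=\{i:z_i\leq R_{ij}z_j\},
\]
\[
U_j^-=\{j\}\cup\{i:z_i<z_j\},\qquad U_j^+=\{i:z_i\leq z_j\}.
\]
Then $j\in T_j\subseteq L_j\subseteq U_j^-\subseteq U_j^+$, and $T_j=\{j\}$ for almost every $z$.

Fix priorities $w_1,\ldots,w_J>0$ and write $w(S)=\sum_{i\in S}w_i$. Besides the closures of the signed Wald and minimum p-value tests, we consider two closed procedures.

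Procedure LOC tests $H_I$ by applying the localized test to $X_I$, with $w_{\{i\},S}=w_i/w(S)$. For every $I$ it keeps the constants $q$, $\kappa$ and $2^{-J}\varepsilon$ of the full problem. The noise in the subproblem is isometric to an orthogonal projection of $\xi$, so the proof of Theorem~\ref{thm:loc} applies unchanged.

Procedure MON rejects $H_I$ if $\SW_I>q$, or if $p_{\{i\}}\leq(1-\varepsilon)\alpha w_i/w(I)$ for some $i\in I$. This test has level $\alpha$ by the union bound. The procedure is \emph{monotone}: the indicator of rejecting each $H_j$ is nondecreasing in every coordinate of $X$.

By the closure principle, all four procedures control the FWER strongly for every $\alpha\in(0,1/2)$.

\begin{theorem}\label{thm:closed}
For every $z$ and $j$ with $z_j>0$, and with $Q_{T_j}$ defined using $u=a_j$ and $A=\{j\}$,
\begin{gather*}
D^{\SW}_{j,\alpha}=(|L_j|-1)\Lambda+2\log\sigma_{L_j}-\E Q_{T_j}+o(1),\\
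2\log|U_j^-|+o(1)\leq D^{\MIN}_{j,\alpha}\leq2\log|U_j^+|+o(1),\\
D^{\MON}_{j,\alpha}\to2\log\frac{w(L_j)}{w_j},\qquad D^{\LOC}_{j,\alpha}\to2\log\frac{w(T_j)}{w_j}.
\end{gather*}
If a family of procedures with strong FWER control satisfies $\bar D_j(z)\leq\bar D^{\LOC}_j(z)$ for all such pairs $(j,z)$, then equality holds for all of them. The same is true of MON among monotone procedures.
\end{theorem}

\begin{proof}
Scale $z$ so that $z_j=1$ and take $u=a_j$, so that $X_j=t+W$. All four procedures reject $H_j$ when $X_j>\sqrt q$. By Lemma~\ref{lem:power} it suffices to find their thresholds.

Let $j\in I$. Suppose first that some $i\in I$ has $z_i>R_{ij}$. The function $s\mapsto\ip{a_j+sa_i}{z}/\|a_j+sa_i\|$ equals one at $s=0$ and has derivative $z_i-R_{ij}>0$ there. Thus $\|\Pi_{K_I}z\|>1$, and locally $\SW_I>q$. The signed Wald, MON and LOC procedures then all reject $H_I$.

Otherwise $I\subseteq L_j$, and the decomposition \eqref{eq:moreau} of $z_I$ has $A=\{j\}$ and $B=I\cap T_j$. For these three procedures, the threshold for rejecting $H_j$ is therefore the maximum of the thresholds $g_I$ of the tests of $H_I$ over $j\in I\subseteq L_j$.

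For the signed Wald test, $g_I=(|I|-1)\Lambda+2\log\sigma_I-Q_{I\cap T_j}$. As in \eqref{eq:L1}, the maximum differs from $g_{L_j}$ by a term that tends to zero in $L^1$. For LOC, \eqref{eq:L1} shows that $g_I\to2\log\{w(I\cap T_j)/w_j\}$ in $L^1$. For MON, the coordinates $X_i$ with $i\in I\setminus\{j\}$ are locally below $c$. Hence
\[
g_I=\min\Big\{\kappa^2-Q_{I\cap T_j},\ 2\log\frac{w(I)}{(1-\varepsilon)w_j}\Big\}\to2\log\frac{w(I)}{w_j}\quad\text{in }L^1 .
\]
Taking maxima over $I$ gives the three formulas.

For the minimum p-value procedure, locally $H_{U_j^-}$ can be rejected only through $X_j$. This gives the lower bound. Locally, every $H_I$ with $I\not\subseteq U_j^+$ is rejected. The remaining $H_I$ with $j\in I$ are rejected once $X_j$ exceeds the critical value for $U_j^+$. This gives the upper bound.

For optimality, take any $v\in\R^J$ with nonempty zero set $T$. Let $\psi_\alpha$ be the test that rejects when the procedure rejects some $H_i$ with $i\in T$. By FWER control, its rejection probability at $t_0v$ is at most $\alpha$. Lemma~\ref{lem:add}, with $E_i=\{a_i\}$ and arbitrary $h_i>\bar D_i(a_i+v)$ for those $i$ where this is possible, gives
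\begin{equation}\label{eq:kraftclosed}
\sum_{i\in T}\exp\{-\bar D_i(a_i+v)/2\}\leq1 .
\end{equation}
Suppose that the procedure is everywhere at least as good as LOC. Given $z$ with $z_j=1$, take $v=z-a_j$, so that $T=T_j(z)$. For $i\in T$ we have $T_i(a_i+v)=T$. The $i$th term of \eqref{eq:kraftclosed} is thus at least $w_i/w(T)$. These bounds sum to one, so each holds with equality. The case $i=j$ is the claim.

For a monotone procedure that is everywhere at least as good as MON, take $v=(z-a_j)_+$ coordinatewise. Now $T=L_j(z)=L_i(a_i+v)$ for all $i\in T$. The same argument gives $\bar D_j(a_j+v)=2\log\{w(T)/w_j\}$. Since $z\leq a_j+v$, with equal $j$th coordinates, monotonicity gives $\bar D_j(z)\geq\bar D_j(a_j+v)$.
\end{proof}

With equal priorities, both new procedures are at least as good as both classical ones up to $o(1)$, for every false hypothesis and with no exceptional alternatives. The closed signed Wald procedure has unbounded deficiency whenever $L_j\neq\{j\}$. The deficiency of LOC tends to zero at almost every alternative.

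As an illustration, treat the estimates for the FLOW trial reported by \citet{pipper2025} as true values. They give $z\approx(0.050,0.092,0.106)$, $R_{12}\approx-0.08$, $R_{13}\approx0.24$ and $R_{23}\approx0.95$. Then $L_1=\{1\}$, $L_2=\{2\}$, $L_3=\{2,3\}$, and $T_j=\{j\}$ for all $j$. With equal priorities, the limiting deficiencies for $(H_1,H_2,H_3)$ are as follows.
\begin{center}
\begin{tabular}{lccc}
\hline
Procedure & $H_1$ & $H_2$ & $H_3$\\
\hline
Closed signed Wald & $0$ & $0$ & $\infty$\\
Closed minimum p-value & $0$ & $2\log2$ & $2\log3$\\
MON & $0$ & $0$ & $2\log2$\\
LOC & $0$ & $0$ & $0$\\
\hline
\end{tabular}
\end{center}

\section{Large sample properties for general estimators}\label{sec:if}

In practice the tests are applied to $(X_n,\hat R)$. We show that \eqref{eq:clt} suffices for their validity, and that the Gaussian powers above are their limiting local powers. We also show that the improvement appears in the decay of p-values under a fixed alternative, which is the criterion used by \citet{pipper2025}. Let $p_n^{\SW}$ and $p_n^{\MIN}$ be the p-values of the classical tests of $H_{[J]}$. Let $p_n^{\LOC}$ be the infimum of those $\alpha$ for which the localized test rejects at all levels in $[\alpha,1/2)$, with value one if there are none.

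\begin{proposition}\label{prop:if}
Assume \eqref{eq:clt}, where in (i) and (ii) the distribution and $\theta=\theta_n$ may depend on $n$. Let $n\to\infty$.
\begin{enumerate}
\item[(i)] For fixed $\alpha$ and $\theta_n\leq\delta$, the rejection probability of the localized test has upper limit at most $\alpha$. Procedure LOC controls the FWER asymptotically.
\item[(ii)] For fixed $\alpha$, if $\sqrt n(\theta_{n,j}-\delta_j)/\Sigma_{jj}^{1/2}\to\mu_j\in\R$ for all $j$, the power of the localized test converges to its Gaussian power at mean $\mu$.
\item[(iii)] Let $z$ be a fixed generic alternative, take $w_{S,S}=1$ for all $S$, and put $p_n^*=\bar\Phi(\SW^{1/2})$. In probability, $-2n^{-1}\log p_n^*\to d^2$ and
\[
\frac{p_n^{\SW}}{p_n^*}\sim\sigma_{[J]}\Big(\frac{nd^2}{2\pi}\Big)^{\frac{J-1}2},\qquad
\frac{p_n^{\LOC}}{p_n^*}\sim\sigma_A\Big(\frac{nd^2}{2\pi}\Big)^{\frac{k-1}2}.
\]
If $k=1$, then $p_n^{\MIN}/p_n^*\to J$ in probability.
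\end{enumerate}
\end{proposition}

\begin{proof}
(i) Write $X_n=\mu_n+\xi_n$ with $\mu_{n,j}=\sqrt n(\theta_{n,j}-\delta_j)/\hat\Sigma_{jj}^{1/2}\leq0$, so that $(\xi_n,\hat R)\rightsquigarrow(\xi,R)$. Passing to a subsequence, we may assume that $\mu_n$ converges in probability to a constant $\mu\in[-\infty,0]^J$. Put $S=\{i:\mu_i\geq-2\kappa\}$ and fix $\eta\in(0,\kappa^2)$.

If the test rejects and $\xi_n^\top\hat R^{-1}\xi_n\leq q-\eta$, the projection inequality gives $\SW\leq q$ and $\max_i|\hat\mu_i-\mu_{n,i}|\leq(\kappa^2-\eta)^{1/2}<\kappa$. Outside an event of vanishing probability, $S$ is then a candidate. By monotonicity, $p_I(\xi_n,\hat R)\leq p_I(X_n,\hat R)\leq\alpha w^\alpha_{I,S}$ for some $I\subseteq S$. The upper limit of the rejection probability is thus at most $G_J(q-\eta)+(1-\varepsilon)\alpha$. Let $\eta\to0$. The FWER statement follows from the same argument, applied to the set of true hypotheses along a subsequence on which this set is constant.

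(ii) The rejection indicator is continuous in $(x,R)$ except where $\SW=q$, $\hat\mu_i\in\{-\kappa,-3\kappa\}$, or $p_I=\alpha w^\alpha_{I,S}$. For fixed $R$ these are nonzero level sets of positively homogeneous functions of $x$, and so they are Lebesgue null. The continuous mapping theorem applies.

(iii) We have $X_n/\sqrt n\to z$ and $\hat R\to R$, and \eqref{eq:tails} holds uniformly in a neighbourhood of $R$. The following statements hold with probability tending to one. Since $z$ is generic, the strict inequalities that define $A$ persist. Hence $\SW=\SW_A\sim nd^2$, $\hat\mu_i=0$ for $i\in A$, and $-\hat\mu_i$ has exact order $\sqrt n$ for $i\notin A$. If $k=1$, then also $\max_iX_{n,i}=\SW^{1/2}$. By \eqref{eq:tails} it only remains to show that $p_n^{\LOC}\sim p_A$.

The test rejects at levels with $q<\SW$ and accepts at levels with $c^2>\SW$. Uniformly over the remaining levels, $\alpha\to0$, $c^2\sim nd^2$ and $\kappa^2=O(\log n)$. At these levels $A$ is the only candidate, and $\SW_I<c^2$ for $I\subsetneq A$. So the test rejects exactly when $p_A\leq\alpha w^\alpha_{A,A}$, where $w^\alpha_{A,A}<1$ and $w^\alpha_{A,A}\to1$.

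At $\alpha=p_A$ we have $\SW<q$ by \eqref{eq:crit} and \eqref{eq:kappa}, so the test accepts. For fixed $\eta>0$ and every $\alpha\geq(1+\eta)p_A$ we have $c^2\leq\SW$, and the test rejects. Hence $p_A\leq p_n^{\LOC}\leq(1+\eta)p_A$.
\end{proof}

Under the assumptions of \citet{pipper2025} alone, localization thus reduces the signed Wald p-value by a factor of order $n^{(J-k)/2}$ at almost every alternative.

\section{Discussion}\label{sec:disc}

The signed Wald test has the optimal slope, but its deficiency is optimal only when all $J$ constraints contribute to the distance from the alternative to the null hypothesis. Inequality \eqref{eq:kraft} describes what can be gained elsewhere, and the localized test attains it. In closed testing the priorities $w_j$ affect only the constant term of the sample size, and Theorem~\ref{thm:closed} gives their effect exactly.

The expansions are pointwise in the alternative and are limits as $\alpha\to0$ in the Gaussian experiment. For general estimators they describe sample sizes when the effect size tends to zero first and the level afterwards. Since $\Lambda$ grows slowly, they need not be accurate at a level such as $0.025$. The new tests are valid at every level, but we do not claim that they dominate at a fixed level. The constants $\varepsilon$ and $\kappa$ were chosen to keep the proofs short and have not been tuned by simulation.

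Procedure LOC is not monotone in general, because a strongly unfavourable estimate can remove its hypothesis from the multiplicity correction. Where this is unacceptable, MON is the appropriate choice. With equal priorities, the limiting price of monotonicity is $2z_j^{-2}\log(|L_j|/|T_j|)$ observations.

\end{document}
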